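\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bh}{\bm{h}}
\DeclareMathOperator{\sgn}{sgn}

\title{Eliminating Bad Local Minima and Decreasing Paths to Infinity:\\ A Short Proof by Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang, Sun and Srikant proved that, for almost all small regularization coefficients, certain wide neural networks have a coercive loss whose local minima all have zero training error. Their proof studies the eigenvalues of matrices arising from the stationarity equations. We give a short elementary proof that uses no matrices and treats shallow and deep networks together. The minimum of the loss over a ball is concave in the coefficients, and wherever this function has partial derivatives, they determine the penalty paid by each neuron. This is incompatible with the freedom to rescale $n+1$ nonzero neurons without changing their total output on $n$ samples. The argument also lowers the width required in the deep case from order $dn$, where $d$ is the input dimension, to $n+1$.
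\end{abstract}

\section{Introduction}

Why should giving each neuron its own regularization coefficient remove bad local minima? The question comes from an attempt to rule out two failures of local search at once: stopping at a poor local minimum, and drifting to infinity. Adding a special neuron prevents the first failure \cite{adding}, but may cause the second \cite{kk}.

Liang, Sun and Srikant \cite{lss} found a setting in which neither occurs. Their networks end in a wide layer of rectified quadratic units (ReQUs), and the $j$-th unit carries a cubic penalty with coefficient $\lambda_j$. The regularized loss is coercive, meaning that it tends to infinity with the norm of the parameters. Moreover, for almost every small $\bl=(\lambda_j)$, each local minimum classifies all $n$ training samples correctly.

The main difficulty is to show that every local minimum has an \emph{inactive} neuron, one whose parameters are all zero. In \cite{lss}, stationarity makes the coefficient of each active neuron an eigenvalue of a certain matrix. An enumeration of activation patterns and Lidskii's perturbation theorem then place the exceptional $\bl$ in Lipschitz images of a space of lower dimension. Deep networks need a second version of this argument and more neurons. We show that the spectral analysis can be avoided altogether.

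\subsection{Our Strategy: Differentiating in the Coefficients}

The loss is a complicated function of the weights, but it is an affine function of $\bl$. Its minimum over a fixed ball of weights is therefore concave in $\bl$, and has partial derivatives almost everywhere. The $j$-th partial derivative equals the penalty of the $j$-th neuron at \emph{any} minimizer in the ball. So for almost every $\bl$, all these minimizers have the same penalties.

On the other hand, the outputs of $n+1$ neurons on $n$ samples are linearly dependent. Rescaling the neurons along a dependence moves a local minimum through other minimizers. The penalty of a rescaled neuron changes unless it is zero, so some neuron must be inactive.

\subsection{Overview of Main Results}

We prove both main theorems of \cite{lss} by one argument.
\begin{itemize}
\item For one hidden layer of at least $n+1$ ReQUs, we recover \cite[Theorem 1]{lss}.
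\item For a convolutional network of depth $l$, filter length $s$ and input dimension $d$, we recover \cite[Theorem 2]{lss}. Its hypothesis $m>(d+ls)n$ on the number of ReQUs is relaxed to $m\ge n+1$.
\end{itemize}
Section~\ref{sec:prelim} defines the model, Section~\ref{sec:main} states the theorems, and Section~\ref{sec:disc} comments on depth and on other activations. The complete proof is in Section~\ref{sec:proof}; it uses neither Section~\ref{sec:disc} nor the appendix. Section~\ref{sec:concl} concludes.

\subsection{Related Works}

We keep the overall plan of \cite{lss}: find an inactive neuron, then perturb it. That paper also observes that nonzero filters keep distinct inputs distinct, and uses rescaling to show that the filters at a local minimum have norm at least one. We reprove these facts. The survey \cite{survey} reviews the result. A later paper \cite{lss2} treats shallow ReLU networks, again describing the exceptional coefficients through Lipschitz maps. We know of no earlier proof of the theorems of \cite{lss} by a different method.

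Rescaling homogeneous neurons along a linear dependence is an idea we take from Haeffele and Vidal \cite{hv}. They use a common coefficient for all neurons and follow the rescaling until a neuron vanishes, as a step in constructing non-increasing paths to a global minimum. The point they reach need not be a local minimum, so this does not show that the starting point was good. We only use an arbitrarily short piece of the path.

Deducing generic uniqueness of minimizers from differentiability of a value function is classical; see Ekeland and Lebourg \cite{el} and the introduction of Drusvyatskiy and Lewis \cite{dl}. Fornasier, Klemenc and Scagliotti \cite{fks} show that, for a typical scalar regularization coefficient, all global minimizers have the same penalty. Cox \cite{cox} uses value functions on countably many compact neighborhoods to prove almost sure uniqueness without convexity. Our contribution is to apply this principle locally, with one coefficient per neuron, to the path of Haeffele and Vidal.

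\subsection{Discussions on the New Proof}

Lemma~\ref{lem:inactive} replaces the stationarity equations, the activation patterns and both matrix lemmas of \cite{lss}, together with the cited theorems on eigenvalues and Lipschitz images. It needs only the monotonicity of the slopes of a concave function and Fubini's theorem. Lemma~\ref{lem:filter} replaces the layer-balancing identities and the resulting case analysis by two direct perturbations. Lemma~\ref{lem:detect} uses a single neuron where \cite{lss} constructs an interpolating network and maximizes its margin.

The spectral method does give information beyond the theorem statements. It finds an inactive neuron at every critical point, and its exceptional set does not depend on the univariate loss or on the filter penalty. Our argument concerns local minima, and our exceptional set may depend on both, as the theorems allow.

\section{Preliminaries}\label{sec:prelim}

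We write $[n]=\{1,\dots,n\}$ and $(z)_+=\max\{z,0\}$, and $\|\cdot\|$ is the Euclidean norm.

\medskip\noindent
\textbf{Convolutional layers.} The padded convolution of $\bm\alpha\in\R^s$ and $\bm\beta\in\R^p$ is
\[
(\bm\alpha*\bm\beta)(j)=\sum_{i=1}^s\bm\alpha(i)\bm\beta(i+j-s),\qquad j\in[p+s-1],
\]
where entries of $\bm\beta$ outside $[p]$ are zero. Fix $\kappa\in(0,1)$ and let the Leaky ReLU $\sigma(z)=\max\{z,\kappa z\}$ act coordinatewise. Given filters $\bv=(\bv_1,\dots,\bv_{l-1})$, each in $\R^s$, the feature vector of $x\in\R^d$ is
\[
\bh_{\bv}(x)=\sigma\bigl(\bv_{l-1}*\sigma(\cdots*\sigma(\bv_1*x))\bigr).
\]
When $l=1$ we set $\bh_{\bv}(x)=x$, and all conditions on filters are vacuous. The features are continuous in $\bv$ and have two further properties.
\begin{itemize}
\item[(H1)] Multiplying one filter by $t\ge0$ multiplies $\bh_{\bv}$ by $t$.
\item[(H2)] If no filter is zero, then $x\mapsto\bh_{\bv}(x)$ is injective.
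\end{itemize}
Property (H1) holds because convolution is bilinear and $\sigma(tz)=t\sigma(z)$. For (H2), note that $\bm\alpha*\bm\beta$ lists the coefficients of the product of the polynomials $\sum_i\bm\alpha(i)X^{s-i}$ and $\sum_i\bm\beta(i)X^i$. Thus $\bm\beta\mapsto\bm\alpha*\bm\beta$ is injective for $\bm\alpha\ne\bm0$, and $\sigma$ is injective too.

\medskip\noindent
\textbf{ReQU layer.} The output of the network is
\[
f(x;\bt)=\sum_{j=1}^m a_j\bigl(\bw_j^\top\bh_{\bv}(x)+b_j\bigr)_+^2,
\]
where $\bt$ consists of the filters and the $m$ triples $(a_j,\bw_j,b_j)$, which we call neurons.

\medskip\noindent
\textbf{Loss and error.} Let $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ with $x_i\in\R^d$ and $y_i\in\{-1,1\}$. As in \cite{lss}, the penalty of neuron $j$ and the empirical loss are
\begin{align}
r_j(\bt)&=\tfrac13\Bigl[|a_j|^3+2\bigl(\|\bw_j\|^2+b_j^2\bigr)^{3/2}\Bigr],\notag\\
L_n(\bt;\bl)&=\sum_{i=1}^n\ell\bigl(-y_if(x_i;\bt)\bigr)+\sum_{j=1}^m\lambda_jr_j(\bt)+\frac{\lambda_c}{4}\sum_{k=1}^{l-1}\bigl(\|\bv_k\|^2-1\bigr)^2.\label{eq:loss}
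\end{align}
Neuron $j$ is inactive exactly when $r_j(\bt)=0$. Multiplying a neuron by $t^{1/3}$, with $t>0$, multiplies both its output and its penalty by $t$. The training error $R_n(\bt;f)$ is the fraction of indices $i$ with $y_i\ne\sgn f(x_i;\bt)$.

\section{Main Results}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}[Loss function]\label{as:loss}
The function $\ell:\R\to[0,\infty)$ is differentiable, and there is an $\e>0$ such that $\ell'(z)<\e$ implies $z<0$.
\end{assumption}

\begin{assumption}[Dataset]\label{as:data}
The inputs $x_1,\dots,x_n$ are pairwise distinct.
\end{assumption}

\noindent\textbf{Remark:} In \cite{lss}, $\ell$ is also required to be non-decreasing and twice differentiable. We do not need these conditions.

\subsection{Single-layered ReQU Network}

\begin{theorem}[{\cite[Theorem 1]{lss}}]\label{thm:single}
Let $l=1$ and $m\ge n+1$, and let Assumptions~\ref{as:loss} and~\ref{as:data} hold. There are a number $\lambda_0=\lambda_0(\mathcal D,\ell)>0$ and a set $\mathcal C\subset\R^m$ of measure zero such that, for each $\bl\in(0,\lambda_0)^m\setminus\mathcal C$:
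\begin{itemize}
\item[(1)] $L_n(\cdot\,;\bl)$ is coercive;
\item[(2)] $R_n(\bt^*;f)=0$ at every local minimum $\bt^*$ of $L_n(\cdot\,;\bl)$.
\end{itemize}
\end{theorem}

\subsection{Multilayer Convolutional Neural Network}

\begin{theorem}\label{thm:multi}
Fix $l\ge1$, $s\ge1$ and $\kappa\in(0,1)$, and let Assumptions~\ref{as:loss} and~\ref{as:data} hold. There is a number $\lambda_0=\lambda_0(\mathcal D,\ell)>0$ with the following property. For every $m\ge n+1$ and $\lambda_c>0$, there is a set $\mathcal C\subset\R^m$ of measure zero such that statements (1) and (2) of Theorem~\ref{thm:single} hold for each $\bl\in(0,\lambda_0)^m\setminus\mathcal C$.
\end{theorem}

\noindent\textbf{Remarks:} (i) Theorem~\ref{thm:single} is the case $l=1$, and \cite[Theorem 2]{lss} is the case $m>(d+ls)n$. (ii) Here, as in the proof in \cite{lss}, the threshold $\lambda_0$ is chosen after $l$, $s$ and $\kappa$ are fixed. It does not depend on $m$ or $\lambda_c$.

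\section{Discussions}\label{sec:disc}

The two propositions of this section are proved in the appendix.

\subsection{Network Depth}

Depth has no effect on the width that we require. It does affect $\lambda_0$, and the next example shows that no choice of $\lambda_0$ can serve all depths.

\begin{proposition}\label{prop:depth}
Let $d=s=1$ and $\mathcal D=\{(-1,1),(0,-1)\}$, let $\ell$ be the logistic loss, and suppose that $2\kappa^{l-1}\le1$. For any $m$ and $\lambda_c>0$, if $\lambda_j\ge4\ell'(0)\kappa^{l-1}$ for all $j$, then $L_n(\cdot\,;\bl)$ has a local minimum with nonzero training error.
\end{proposition}

\subsection{Activation Function}

Remark (iii) after \cite[Theorem 1]{lss} raises the question of other powers of the ReLU and of the width they need. The first power, for shallow networks, is studied in \cite{lss2}. Since we use no eigenvalues, the exponent plays no special role in our proof.

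\begin{proposition}\label{prop:power}
For every $q>0$, Theorem~\ref{thm:multi} remains true with the activation $(z)_+^q$ in place of $(z)_+^2$ and the penalty
$r_j(\bt)=\frac1{q+1}\bigl[|a_j|^{q+1}+q(\|\bw_j\|^2+b_j^2)^{(q+1)/2}\bigr]$.
\end{proposition}

\section{Proof of Theorems~\ref{thm:single} and~\ref{thm:multi}}\label{sec:proof}

It suffices to prove Theorem~\ref{thm:multi}. For positive coefficients, all terms of \eqref{eq:loss} are non-negative, and each neuron and each filter has a penalty that tends to infinity with its norm. This gives (1). We prove (2) in two steps, using three lemmas that are proved in the subsections below.

\medskip\noindent
\textbf{Step 1:} Every local minimum has an inactive neuron.

\begin{lemma}\label{lem:inactive}
If $m\ge n+1$, there is a set $\mathcal C\subset\R^m$ of measure zero such that, for $\bl\notin\mathcal C$, every local minimum of $L_n(\cdot\,;\bl)$ has an inactive neuron.
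\end{lemma}

\noindent
\textbf{Step 2:} An inactive neuron forces zero training error. For this we need to know that the filters do not degenerate, and that a single neuron can detect any nonzero vector of residuals.

\begin{lemma}\label{lem:filter}
If $\lambda_1,\dots,\lambda_m,\lambda_c>0$, then at a local minimum every filter has norm at least one.
\end{lemma}

\begin{lemma}\label{lem:detect}
There is a $\gamma>0$, depending only on the inputs and on $l,s,\kappa$, such that if every filter has norm at least one, then for all $\bz\in\R^n$,
\[
N(\bv,\bz):=\max_{\|\bw\|^2+b^2\le1}\Bigl|\sum_{i=1}^nz_i\bigl(\bw^\top\bh_{\bv}(x_i)+b\bigr)_+^2\Bigr|\ \ge\ \gamma\|\bz\|_\infty.
\]
\end{lemma}

Set $\lambda_0=\gamma\e$ and take $\bl\in(0,\lambda_0)^m\setminus\mathcal C$. Let $\bt^*$ be a local minimum, with filters $\bv^*$, and put $z_i=y_i\ell'(-y_if(x_i;\bt^*))$. By Lemma~\ref{lem:inactive}, some neuron $j$ is inactive. Replace it by $t^{1/3}(\pm1,\bw,b)$, where $\|\bw\|^2+b^2\le1$ and $t\downarrow0$. Its penalty becomes at most $t$, so the change in the loss is at most
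\[
\mp\,t\sum_{i=1}^nz_i\bigl(\bw^\top\bh_{\bv^*}(x_i)+b\bigr)_+^2+\lambda_jt+o(t).
\]
For small $t$ the change is non-negative for both signs. Hence $N(\bv^*,\bz)\le\lambda_j<\gamma\e$. Lemmas~\ref{lem:filter} and~\ref{lem:detect} now give $\|\bz\|_\infty<\e$, so $\ell'(-y_if(x_i;\bt^*))<\e$ for every $i$. By Assumption~\ref{as:loss}, $y_if(x_i;\bt^*)>0$ for every $i$, which proves (2). \qed

\subsection{Proof of Lemma~\ref{lem:inactive}}

For each closed ball $B$ in parameter space with rational center and radius, define
\[
\Phi_B(\bl)=\min_{\bt\in B}L_n(\bt;\bl),\qquad\bl\in\R^m.
\]
This function is finite, because $L_n$ is continuous, and concave, because it is a minimum of affine functions of $\bl$. Its partial derivatives therefore exist almost everywhere. Indeed, on each line parallel to an axis, its left and right derivatives are monotone and differ at only countably many points. These derivatives are Borel functions on $\R^m$, being limits of continuous difference quotients, so Fubini's theorem applies.

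Let $\mathcal C$ be the set where some partial derivative of some $\Phi_B$ fails to exist. There are countably many balls, so $\mathcal C$ has measure zero. Fix $\bl\notin\mathcal C$. If $\bt$ minimizes $L_n(\cdot\,;\bl)$ over $B$, then the function $L_n(\bt;\cdot)-\Phi_B(\cdot)$ is non-negative and vanishes at $\bl$. Its partial derivatives vanish there as well, which says that
\begin{equation}\label{eq:envelope}
r_j(\bt)=\frac{\partial\Phi_B}{\partial\lambda_j}(\bl)\qquad\text{for all $j\in[m]$ and all minimizers $\bt$ over $B$.}
\end{equation}

Now let $\bt^*$ be a local minimum. Choose one of the balls $B$ so that $\bt^*$ lies in its interior and minimizes $L_n(\cdot\,;\bl)$ over it. Let $\bm g_j\in\R^n$ list the outputs $a_j^*({\bw_j^*}^\top\bh_{\bv^*}(x_i)+b_j^*)_+^2$ of neuron $j$ on the samples. Since $m>n$, there is a nonzero $\bm c\in\R^m$ with $\sum_jc_j\bm g_j=\bm0$.

For small $|t|$, form $\bt(t)\in B$ from $\bt^*$ by multiplying each neuron $j$ by $(1+tc_j)^{1/3}$ and keeping the filters. Both $\bm g_j$ and $r_j$ are multiplied by $1+tc_j$. The vector of predictions $\sum_j\bm g_j$ is thus unchanged, and
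\[
L_n(\bt(t);\bl)=L_n(\bt^*;\bl)+t\sum_{j=1}^m\lambda_jc_jr_j(\bt^*).
\]
This affine function of $t$ has a local minimum at $0$, so it is constant. Hence $\bt(t)$ is also a minimizer over $B$, and \eqref{eq:envelope} gives $(1+tc_j)r_j(\bt^*)=r_j(\bt^*)$ for all $j$. Taking $t\ne0$ and an index with $c_j\ne0$, we obtain $r_j(\bt^*)=0$. \qed

\subsection{Proof of Lemma~\ref{lem:filter}}

Suppose that $0<\|\bv_k\|<1$ at a local minimum. Multiply $\bv_k$ by a number $t$ slightly larger than $1$, and divide every $\bw_j$ by $t$. By (H1) the predictions are unchanged. No $r_j$ increases, and the penalty of $\bv_k$ strictly decreases, a contradiction.

Suppose instead that $\bv_k=\bm0$. Then $\bh_{\bv}\equiv\bm0$, so the predictions do not depend on the $\bw_j$. Every $\bw_j$ must then be zero, since otherwise shrinking it would lower the loss. But now the predictions do not depend on $\bv_k$, and moving $\bv_k$ slightly away from zero lowers its penalty, again a contradiction. \qed

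\subsection{Proof of Lemma~\ref{lem:detect}}

Let $\hat\bv$ consist of the filters of $\bv$ normalized to unit length. By (H1), $\bh_{\bv}=\tau\bh_{\hat\bv}$ with $\tau\ge1$, and replacing $\bw$ by $\bw/\tau$ shows that $N(\bv,\bz)\ge N(\hat\bv,\bz)$. Also, $N$ is positively homogeneous in $\bz$. We may therefore restrict to the compact set on which every $\|\bv_k\|=1$ and $\|\bz\|_\infty=1$. The function $N$ is continuous, being the maximum of a jointly continuous function over a fixed compact ball. So it suffices to show that $N>0$ at each point of this set, and to let $\gamma$ be its minimum.

The points $\bh_i=\bh_{\bv}(x_i)$ are distinct, by (H2) and Assumption~\ref{as:data}. Among the indices with $z_i\ne0$, let $p$ maximize $\|\bh_i\|$. Every other such index satisfies
\[
2\bh_p^\top\bh_i=\|\bh_p\|^2+\|\bh_i\|^2-\|\bh_p-\bh_i\|^2<2\|\bh_p\|^2.
\]
Take $\bw=\bh_p$ and $b=\eta-\|\bh_p\|^2$ with $\eta>0$ small. Then $\sum_iz_i(\bw^\top\bh_i+b)_+^2=z_p\eta^2\ne0$. Scaling $(\bw,b)$ into the unit ball keeps this sum nonzero, so $N(\bv,\bz)>0$. \qed

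\section{Conclusions}\label{sec:concl}

The landscape theorems of \cite{lss} follow from two elementary facts. Linearly dependent neurons at a local minimum can be rescaled at no cost, while for almost all coefficients the individual penalties cannot vary among nearby minimizers. This part of the argument uses nothing about the earlier layers except continuity, which explains why $n+1$ neurons suffice at every depth.

\appendix

\section{Proof of Proposition~\ref{prop:depth}}

Let $\bt^*$ have all neurons inactive and all filters equal to $1$. Its output is identically zero, so its training error is nonzero and its loss is $2\ell(0)$. For $\bt$ near $\bt^*$ we have $\bh_{\bv}(0)=0$ and $\bh_{\bv}(-1)=-\rho$, where $0<\rho\le2\kappa^{l-1}\le1$. For real $w$ and $b$,
\[
\bigl|(b-\rho w)_+^2-(b)_+^2\bigr|\le\rho|w|\bigl(2|b|+|w|\bigr)\le2\rho(w^2+b^2).
\]
The inequality of arithmetic and geometric means gives $|a_j|(w_j^2+b_j^2)\le r_j(\bt)$. Hence $|f(-1;\bt)-f(0;\bt)|\le2\rho\sum_jr_j(\bt)$. By convexity, $\ell(z)\ge\ell(0)+\ell'(0)z$, and so
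\[
L_n(\bt;\bl)\ge2\ell(0)+\sum_{j=1}^m\bigl(\lambda_j-2\rho\,\ell'(0)\bigr)r_j(\bt)\ge2\ell(0).
\]
Thus $\bt^*$ is a local minimum. \qed

\section{Proof of Proposition~\ref{prop:power}}

The output and the penalty of a neuron are continuous and positively homogeneous of the same degree $q+1$. The penalty is coercive, vanishes only at zero, increases strictly with $\|\bw_j\|$, and is at most $1$ when $|a_j|=1$ and $\|\bw_j\|^2+b_j^2\le1$. These are the only properties of the penalty used in Section~\ref{sec:proof}. That section therefore applies with $(\cdot)_+^q$ in place of $(\cdot)_+^2$ and $(q+1)$-th roots in place of cube roots. The final sum in the proof of Lemma~\ref{lem:detect} becomes $z_p\eta^q$, which is still nonzero. \qed

\end{document}
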